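# Anytime Minimax Prediction Forces an Integer Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under logarithmic loss, the minimax prediction strategy must know the number of rounds in advance. Watanabe and Roos (2015) proved that, for the multinomial model, no strategy that ignores the horizon comes within $o(1)$ of the minimax regret. For other models they obtained only a conditional result. We treat arbitrary sets of distributions on $m$ letters, with no smoothness assumption. If the asymptotic cost of ignoring the horizon can be made arbitrarily small, then the minimax regret is $(d/2+o(1))\log n$ for an *integer* $d$, the model has box dimension $d$, and Wilks' $\chi^2_d$ limit holds. The cost can be removed altogether for some model of dimension $d$ exactly when $d\le m-2$. For two letters we obtain a complete classification. The cost can be removed if and only if the model is finite, and it can be made arbitrarily small if and only if the model is finite or its closure has positive Lebesgue measure.

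## 1 Introduction

Sequential prediction under logarithmic loss underlies universal coding, gambling and minimum description length inference. A forecaster assigns probabilities to the letters of an arbitrary sequence and is compared with the best member of a model in hindsight. When the length $n$ is known, normalized maximum likelihood (NML) minimizes the worst-case regret (Shtarkov, 1987). In most sequential applications $n$ is unknown, and one wants a single strategy that is optimal at all horizons.

Exact optimality is rare. Answering a question of Hedayati and Bartlett (2012), Bartlett et al. (2013) showed that only three kinds of one-dimensional exponential family allow it, and only after conditioning on initial data.

It is therefore natural to ask for optimality up to $o(1)$. For smooth $d$-dimensional models, the minimax regret is $\frac d2\log n$ plus an explicit constant and $o(1)$ (Rissanen, 1996). The mixtures of Xie and Barron (2000) and Takeuchi and Barron (2024) reach this value, but their priors depend on $n$. Watanabe, Roos and Myllymäki (2013) conjectured that such dependence is unavoidable for a large class of models. Watanabe and Roos (2015) proved this for the full multinomial model. Their result for general models assumes a condition on how NML varies with the horizon, which leaves open which models are affected.

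We address this question for all i.i.d. models on a finite alphabet. Models may be singular, fractal or countable, and they may touch the boundary of the simplex.

**Outline and contributions.** Section 2 fixes notation and bounds the growth of the minimax regret. Section 3.1 gives the main result (Theorem 3): a negligible price for the horizon forces an integer dimension. Section 3.2 settles the models of full dimension (Theorem 4), and hence all Bernoulli models (Corollary 5). Section 3.3 sketches the main proof. Section 4 constructs, in every remaining dimension, a model on which a fixed Bayes mixture is asymptotically minimax (Theorem 6). Complete proofs are in the appendices.

## 2 Minimax Regret and Dirichlet Mixtures

**Models and strategies.** The alphabet is $\mathcal A=\{1,\dots,m\}$ with $m\ge2$, and $k=m-1$. The probability simplex $\Delta$ carries the Euclidean distance, with closed balls $B(\theta,r)$. A *model* is a nonempty closed set $\mathcal P\subset\Delta$. Closedness is no restriction, since taking the closure changes no regret. For $x\in\mathcal A^n$, put
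$$p(x)=\prod_{i=1}^np_{x_i},\qquad S(x)=\max_{p\in\mathcal P}p(x),\qquad C_n=\sum_{x\in\mathcal A^n}S(x),\qquad \bar p_n(x)=\frac{S(x)}{C_n}.$$
A *strategy* is a probability measure $Q$ on $\mathcal A^{\mathbb N}$, and $Q(x)$ is the probability of the prefix $x$. Its regret is
$$R_n(Q)=\max_{x\in\mathcal A^n:\,S(x)>0}\log\frac{S(x)}{Q(x)}.$$
The minimax regret at horizon $n$ is $\log C_n$, attained by the NML distribution $\bar p_n$.

Let $n_a$ be the letter counts of $x$, let $\hat p_x$ be its empirical distribution, and let $\mathrm{ML}(x)=\hat p_x(x)$. With $D$ the Kullback–Leibler divergence, Pinsker's inequality gives
$$p(x)=\mathrm{ML}(x)\,e^{-nD(\hat p_x\|p)}\le \mathrm{ML}(x)\,e^{-n|\hat p_x-p|^2/2}.\tag{1}$$
The letters $A$ and $c$ denote positive constants that may change from line to line.

**Dirichlet mixtures.** For a prior $W$ on $\Delta$, write $Q_W(x)=\int p(x)\,dW(p)$. Let $M_\alpha$ be the mixture for the symmetric Dirichlet$(\alpha)$ prior, and let $J$ be the Dirichlet$(1/2)$ prior. For $\alpha\in\{1/4,1/2\}$, Stirling's formula gives
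$$M_\alpha(x)\asymp \mathrm{ML}(x)\;n^{1/2-m\alpha}\prod_a(1+n_a)^{\alpha-1/2},\tag{2}$$
with constants depending only on $m$. If $\min_an_a\to\infty$, it gives more precisely $M_{1/2}(x)\sim\mathrm{ML}(x)/\gamma_n$, where $\gamma_n=(n/2\pi)^{k/2}\pi^{m/2}/\Gamma(m/2)$.

**Lemma 1 (Growth of the Shtarkov sum).** *For every model:*

1. *$C_n\le C_N\le A(N/n)^{k/2}C_n$ for all $1\le n\le N$, where $A$ depends only on $m$.*
2. *If $\mathcal P$ contains $j$ points at mutual distances greater than $4/\sqrt n$, then $C_n\ge 3j/4$.*

The proof is in Appendix B.

## 3 Prediction Without the Horizon

### 3.1 A generic rigidity theorem

**Definition 2 (Price of the horizon).** The asymptotic excess regret of a strategy and the price of a model are
$$\mathrm{ex}(Q)=\limsup_{n\to\infty}\big(R_n(Q)-\log C_n\big),\qquad \mathrm{price}(\mathcal P)=\inf_Q\mathrm{ex}(Q).$$
The model is *horizon-free* if $\mathrm{ex}(Q)=0$ for some $Q$.

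Being horizon-free is the property studied by Watanabe and Roos. Having price zero is weaker, because the infimum need not be attained. Every finite model is horizon-free: the uniform mixture has regret at most $\log|\mathcal P|$, and $C_n\to|\mathcal P|$.

**Theorem 3 (Main result: integer dimension).** *If $\mathrm{price}(\mathcal P)=0$, there are an integer $d\in\{0,\dots,m-1\}$ and a prior $W$ on $\mathcal P$ with the following properties.*

1. *$C_{\lfloor tn\rfloor}/C_n\to t^{d/2}$ for every $t>0$. In particular, $\log C_n=(d/2+o(1))\log n$.*
2. *The box-counting dimension of $\mathcal P$ exists and equals $d$.*
3. *If $\theta\sim W$ and $X^n$ is an i.i.d. sample from $\theta$, then $2\log\big(S(X^n)/\theta(X^n)\big)$ converges in law to $\chi^2_d$.*
4. *If $d=0$, or if $\mathcal P$ is countable, then $\mathcal P$ is finite.*
5. *No strategy other than $Q_W$ can have $\mathrm{ex}(Q)=0$.*

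**Comparison with prior work.** The classical theory starts from a smooth parametrization and derives the $\frac d2\log n$ regret and the $\chi^2_d$ limit. Theorem 3 is a converse: both follow from a property of the prediction game alone. The first step of the proof compares NML at two horizons, as Watanabe and Roos (2015) do.

The conclusion resembles Marstrand's (1964) theorem that densities of measures exist only in integer dimensions. We borrow the blow-up method of Preiss (1987), and Gaussian integrals play a related role in Kirchheim and Preiss (2002). Marstrand's theorem does not apply directly, because the scaling $C_n$ is unknown and our hypothesis gives two-sided control only in probability.

Local Gaussian limits of likelihood ratios for non-smooth parameter sets go back to Chernoff (1954). We write the mixture around the true parameter with a Bregman divergence as compensator, as Chowdhury et al. (2023) do for conjugate priors.

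### 3.2 Specification to full-dimensional and Bernoulli models

Volume in $\Delta$ means $(m-1)$-dimensional Lebesgue measure.

**Theorem 4 (Full dimension).**

1. *If $\mathcal P$ has positive volume, then $\mathrm{price}(\mathcal P)=0$, but $\mathcal P$ is not horizon-free.*
2. *If $\mathcal P$ has zero volume and price zero, then $d\le m-2$.*

The first part extends the theorem of Watanabe and Roos from the simplex to every model of positive volume. For $m=2$, the second part leaves only $d=0$, so Theorem 3 completes the classification.

**Corollary 5 (Bernoulli models).** *A nonempty closed set of Bernoulli distributions is horizon-free if and only if it is finite. It has price zero if and only if it is finite or has positive Lebesgue measure.*

The table collects the consequences for any alphabet.

| Model | Price zero | Horizon-free |
|---|---|---|
| Finite | yes | yes |
| Positive volume (an interval of coins, monotone distributions) | yes | no |
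| Countably infinite | no | no |
| Infinite, with box dimension $0$ | no | no |
| Box dimension fractional or undefined | no | no |
| Box dimension $m-1$, zero volume | no | no |
| The models of Section 4 | yes | yes |

### 3.3 Proof sketch: Theorem 3

**Step 1: A limiting prior.** A nearly optimal strategy nearly dominates NML at every large horizon. This forces NML to approach one Bayes mixture in total variation. On typical data, maximum likelihood and mixture likelihood then differ by the deterministic factor $C_n$.

**Step 2: Rescaling around the true parameter.** At scale $n^{-1/2}$, the two log-likelihood ratios converge along subsequences to convex functions $u(t,y)$ and $v(t,y)$ of time and normalized counts. By Step 1, $u=v-f(t)$.

**Step 3: Rigidity.** The function $e^u$ solves the backward heat equation, while $v$ is homogeneous of degree one. Together these facts force $v=|Py|^2/(2t)$ for an orthogonal projection $P$. Its rank is $d$.

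## 4 Horizon-free Models in Every Remaining Dimension

Theorems 3 and 4 leave the dimensions $1\le d\le m-2$. All of them occur, even with probabilities bounded away from zero.

**Construction.** For $\theta\in\mathbb R^{d+1}$, let $p_\theta(a)$ be proportional to $e^{\theta_a}$ for $a\le d+1$, and to $1$ for the other letters. Let $K=[0,1]^{d+1}$. A face $G$ of $K$ of codimension $q$ fixes the coordinates in a set $I$ of size $q$ to values $g_i\in\{0,1\}$. For each face with $q\ge2$, define the *sheets*
$$\Big\{\theta\in K:\ \sum_{i\in I}|\theta_i-g_i|=j^{-3/(2(q-1))}\Big\},\qquad j=2,3,\dots$$
Let $\Theta$ be the union of $\partial K$ and all sheets. It is compact, because the sheets accumulate only on $\partial K$. For $d=1$, it is the outline of a square with a sequence of segments cutting across each corner.

Let $\sigma$ be $d$-dimensional volume on $\Theta$ in the Fisher metric. The $j$-th sheet of a face has volume of order $j^{-3/2}$, so $V=\sigma(\Theta)$ is finite.

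**Theorem 6 (Horizon-free models).** *For $\mathcal P=\{p_\theta:\theta\in\Theta\}$ and the mixture $Q$ with prior $\sigma/V$, both $R_n(Q)$ and $\log C_n$ equal*
$$\frac d2\log\frac n{2\pi}+\log V+o(1).$$

The boundary of the cube alone would leave too little prior mass near its edges and corners. The sheets supply that mass without making the prior non-uniform. Combining Theorems 3, 4 and 6 determines the possible rates.

**Corollary 7 (Attainable rates).** *On $m$ letters, $\lim_n 2\log C_n/\log n$ takes exactly the values $0,\dots,m-2$ over horizon-free models. It takes exactly the values $0,\dots,m-1$ over models of price zero.*

## 5 Conclusion

We have determined, on every finite alphabet, the leading terms of the minimax regret that are compatible with asymptotically optimal anytime prediction. For two letters, and for full-dimensional models on any alphabet, we have also classified the models themselves.

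For $m\ge3$ we do not give a geometric description of all horizon-free models of intermediate dimension. Section 4 shows that such a description must allow infinitely many singular pieces. Infinite alphabets and explicit lower bounds on a positive price also remain open.

## Appendix A. Proof of the Main Result

Throughout this appendix, $\mathrm{price}(\mathcal P)=0$.

### A.1 The limiting prior

**Lemma 8.** *There is a prior $W$ on $\mathcal P$ such that $\sum_{x\in\mathcal A^n}|\bar p_n(x)-Q_W(x)|\to0$. Under $Q_W$, the ratio $\Lambda_n=\bar p_n(X^n)/Q_W(X^n)$ tends to $1$ in $L^1$, and $\limsup_n\Lambda_n\le1$ almost surely. If $\mathrm{ex}(Q)=0$, then $Q=Q_W$.*

*Proof.* Choose a subsequence along which all finite-dimensional marginals of $\bar p_n$ converge. The limit is exchangeable, so by de Finetti's theorem it equals $Q_W$ for a prior $W$ on $\Delta$.

Given $\varepsilon>0$, some strategy satisfies $\bar p_n\le(1+\varepsilon)Q$ on $\mathcal A^n$ for all large $n$. Marginalizing and passing to the limit gives $Q_W\le(1+\varepsilon)Q$. Hence $(1+\varepsilon)Q=Q_W+\varepsilon Q'$ for a strategy $Q'$, and
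$$\bar p_n\le Q_W+\varepsilon Q'\quad\text{for all large }n.$$
Therefore $\sum_x|\bar p_n(x)-Q_W(x)|\le2\varepsilon$ for large $n$.

Under $Q_W$, the ratio $Q'(X^n)/Q_W(X^n)$ is a nonnegative supermartingale started at $1$. Ville's inequality gives $\limsup_n\Lambda_n\le1+\sqrt\varepsilon$ with probability at least $1-\sqrt\varepsilon$. Letting $\varepsilon\to0$ proves the convergence claims. If $\mathrm{ex}(Q)=0$, the same $Q$ works for every $\varepsilon$, so $Q_W\le Q$ and the two are equal.

Finally, by (1) and $C_n\ge1$, the $\bar p_n$-probability of $\{\mathrm{dist}(\hat p_x,\mathcal P)>\delta\}$ tends to zero for each $\delta>0$. Under $Q_W$, the empirical distribution converges to a point with law $W$. Hence $W(\mathcal P)=1$. ∎

### A.2 The local limit

Fix $\theta$ in the support of $W$. Let $\mathcal B=\{a:\theta_a>0\}$ have $b+1$ elements, let $\theta_{\min}=\min_{a\in\mathcal B}\theta_a$, and let $F=\{p:p(\mathcal B)=1\}$. By the Besicovitch density theorem (Mattila, 1995, Chapter 2), $W$-almost every $\theta$ satisfies
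$$W(B(\theta,r)\setminus F)=o\big(W(B(\theta,r)\cap F)\big)\qquad(r\to0).\tag{3}$$

Choose a letter $a_0\in\mathcal B$. To each $p$ that is positive on $\mathcal B$, associate
$$\xi=\sqrt n\,\Big(\log\frac{p_a\theta_{a_0}}{p_{a_0}\theta_a}\Big)_{a\in\mathcal B\setminus\{a_0\}}\in\mathbb R^b,\qquad \kappa=nD(\theta\|p).$$
Pinsker's inequality and $D\le\chi^2$ give, for fixed $r>0$ and large $n$,
$$\{\kappa\le r^2/2\}\subset B(\theta,r/\sqrt n),\qquad B(\theta,r/\sqrt n)\cap F\subset\{\kappa\le2r^2/\theta_{\min}\}.\tag{4}$$
Let $\nu_n$ be the image under $(\xi,\kappa)$ of $C_nW$, restricted to these $p$. For $t>0$ and $y\in\mathbb R^b$, define the convex functions
$$u_n(t,y)=\log\int e^{\langle y,\xi\rangle-t\kappa}\,d\nu_n,\qquad v_n(t,y)=\sup_{p\in\mathcal P}\big(\langle y,\xi\rangle-t\kappa\big).$$

Put $z_a=tn\theta_a+\sqrt n\,y_a$ for $a\in\mathcal B$, where $y_{a_0}=-\sum_{a\ne a_0}y_a$. Then
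$$\langle y,\xi\rangle-t\kappa=\sum_{a\in\mathcal B}z_a\log(p_a/\theta_a).$$
On any compact set of pairs $(t,y)$, all $z_a$ are positive for large $n$, and then
$$0\le v_n(t,y)\le\sum_az_a\log\frac{z_a}{tn\theta_a}\le\frac1t\sum_a\frac{y_a^2}{\theta_a}.\tag{5}$$
Also, $v_n$ is homogeneous of degree one and $v_n(t,0)=0$.

If the positive numbers $z_a$ are the counts of a word $x\in\mathcal B^{tn}$, we call $y$ its *normalized counts*. In that case $v_n=\log(S(x)/\theta(x))$ and $u_n=\log(C_nQ_W(x)/\theta(x))$. Thus
$$u_n(t,y)=v_n(t,y)-\log(C_{tn}/C_n)-\log\Lambda_{tn}(x).\tag{6}$$

**Proposition 9.** *Every sequence of integers tending to infinity has a subsequence along which, for some integer $d\ge0$, we have $C_{\lfloor tn\rfloor}/C_n\to t^{d/2}$ for all $t>0$. Along the same subsequence, $W$-almost every $\theta$ satisfies:*

- *$d\le b$;*
- *$u_n(t,0)\to-\frac d2\log t$ for all $t>0$;*
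- *under $\theta$, the statistic $2\log(S(X^n)/\theta(X^n))$ converges in law to $\chi^2_d$.*

*Proof.*

**Step 1. Convergence of the convex functions.** By Lemma 1, we may assume that $f(t)=\lim\log(C_{\lfloor tn\rfloor}/C_n)$ exists and is finite for rational $t>0$. By Lemma 8 and a diagonal argument, we may also assume that, for $W$-almost every $\theta$, we have $\Lambda_{\lfloor tn\rfloor}\to1$ in $\theta$-probability for all rational $t>0$. Fix such a $\theta$ satisfying (3).

By (5), every further subsequence has a subsequence along which $v_n$ converges locally uniformly to some $v$. We work along one of these.

For rational $t$, the normalized counts at time $\lfloor tn\rfloor$ have a nondegenerate Gaussian limit. They therefore fall in any fixed nonempty open set with probability eventually bounded below. By (6), for every $y$ there are points $(t_n,y_n)\to(t,y)$ with
$$u_n(t_n,y_n)\to v(t,y)-f(t).$$
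Every compact subset of the half-space $\{t>0\}$ lies in the interior of the convex hull of finitely many such limit points. The convex functions $u_n$ are thus locally bounded above. Being bounded along the points $(t_n,y_n)$, they are also locally bounded below, and hence locally equi-Lipschitz. So $f$ extends continuously to all $t>0$, and $u_n\to u=v-f$ locally uniformly.

**Step 2. The heat equation.** By the continuity theorem for Laplace transforms, $\nu_n$ converges vaguely to a measure $\nu$ with
$$e^{u(t,y)}=\int e^{\langle y,\xi\rangle-t\kappa}\,d\nu .$$
For each fixed $L$, the masses $\nu_n\{\kappa\le L\}\le e^{L+u_n(1,0)}$ are bounded. By (3) and (4), the part of this mass coming from outside $F$ tends to zero.

On $F$, Taylor's formula gives $\kappa=\frac12\xi^\top\Sigma\xi+o(1)$, uniformly for bounded $\xi$. Here $\Sigma$ is the covariance under $\theta$ of the indicators of the letters in $\mathcal B\setminus\{a_0\}$. Hence $\nu$ is carried by $\{\kappa=\frac12\xi^\top\Sigma\xi\}$.

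Replace $\xi$ by $\Sigma^{1/2}\xi$ and $y$ by $\Sigma^{-1/2}y$. The normalized counts at time $n$ now have a standard Gaussian limit. Differentiating under the integral shows that $u$ is smooth and satisfies
$$\partial_tu+\tfrac12|\nabla_yu|^2+\tfrac12\operatorname{tr}\nabla_y^2u=0.\tag{7}$$

**Step 3. Rigidity and conclusion.** Since $f(t)=-u(t,0)$, both $f$ and $v$ are smooth. By homogeneity, $v(t,y)=t\,h(y/t)$, where $h$ is convex, nonnegative and zero at the origin. With $w=y/t$, equation (7) becomes
$$\Big[h(w)-\langle w,\nabla h(w)\rangle+\tfrac12|\nabla h(w)|^2\Big]+\frac{\operatorname{tr}\nabla^2h(w)}{2t}=f'(t).$$
At $w=0$ the bracket vanishes, so $f'(t)=d/(2t)$ with $d=\operatorname{tr}\nabla^2h(0)$. Varying $t$ for fixed $w$ then shows that the bracket vanishes everywhere and that $\operatorname{tr}\nabla^2h\equiv d$.

The entries of $\nabla^2h$ are therefore harmonic. They are also bounded, since the matrix is positive semidefinite with constant trace. By Liouville's theorem they are constant, so $h(w)=\frac12w^\top Pw$ for a symmetric matrix $P$.

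The bracket now equals $\frac12w^\top(P^2-P)w$. Hence $P$ is an orthogonal projection, and $d=\operatorname{rank}P\le b$. Since $f(1)=0$, we get $f(t)=\frac d2\log t$. Moreover $2v(1,y)=|Py|^2$, which gives the $\chi^2_d$ limit.

The function $f$, and hence $d$, depends neither on $\theta$ nor on the further subsequence. The stated limits therefore hold along the first subsequence. Monotonicity of $C_n$ covers irrational $t$. ∎

### A.3 Proof of Theorem 3

**Step 1. A single exponent.** Letting $t\downarrow1$ in Proposition 9 gives $C_{n+1}/C_n\to1$. The sequence $\log(C_{2n}/C_n)$ is bounded, has increments tending to zero, and has finitely many limit points. It therefore converges, so all subsequences yield the same $d$. This proves parts 1 and 3. Part 5 is in Lemma 8.

**Step 2. Masses of balls.** Put $w_n(\theta,r)=C_nW(B(\theta,r/\sqrt n))$. Along the subsequences of Proposition 9, relations (3) and (4) give $\limsup w_n(\theta,r)\le e^{2r^2/\theta_{\min}}$ for almost every $\theta$. Consequently, along the full sequence,
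$$W\big\{\theta:w_n(\theta,r)>2e^{2r^2/\theta_{\min}}\big\}\to0.\tag{8}$$

For some $A$ and all large $n$, the set $\{w_n(\cdot,1)\le A\}$ thus has mass at least $1/2$. Covering it requires at least $C_n/(2A)$ sets of diameter at most $1/\sqrt n$. Together with Lemma 1(2), this proves part 2.

If $\mathcal P$ is countable, then $W$ has an atom, so (8) shows that $C_n$ is bounded and $d=0$.

**Step 3. Dimension zero.** Suppose $d=0$. Along the same subsequences, $\int e^{-t\kappa}d\nu_n\to1$ for all $t>0$, so $\nu_n\{\kappa\le L\}\to1$ for all $L>0$. By (3) and (4), $w_n(\cdot,r)\to1$ in $W$-measure. The sets
$$G_n=\{\theta:|w_n(\theta,r)-1|\le0.1\text{ for }r=1,2\}$$
therefore have mass tending to one.

Suppose $C_n\to\infty$, and let $N=N(n)$ be the least integer with $C_N\ge1.5\,C_n$. Then $C_N/C_n\to1.5$. A ball of radius $1/\sqrt n$ that meets $G_n$ has mass at most $1.1/C_n$. By Fubini's theorem,
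$$\int_{G_n}C_nW\big(B(\theta,1/\sqrt n)\setminus G_N\big)\,dW(\theta)\le1.1\,W(G_N^c)\to0.$$
For large $n$, we can thus choose $\theta\in G_n\cap G_N$ with
$$W\big(B(\theta,1/\sqrt n)\cap G_N\big)\ge\frac{0.8}{C_n}>\frac{1.1}{C_N}\ge W\big(B(\theta,2/\sqrt N)\big).$$
So some $\theta'\in G_N$ satisfies $2/\sqrt N<|\theta'-\theta|\le1/\sqrt n$.

The balls of radius $1/\sqrt N$ around $\theta$ and $\theta'$ are disjoint and lie in $B(\theta,2/\sqrt n)$. This gives $1.8/C_N\le1.1/C_n$, contradicting $C_N/C_n\to1.5$. Hence $C_n$ is bounded, and $\mathcal P$ is finite by Lemma 1(2). ∎

## Appendix B. Growth of the Shtarkov Sum

*Proof of Lemma 1.* Monotonicity follows from $\sum_aS(xa)\ge S(x)$.

Let $\hat p_n$ be the empirical distribution of the first $n$ letters under $M_{1/2}$, and let $D(q\|\mathcal P)=\min_{p\in\mathcal P}D(q\|p)$. By (1) and (2),
$$C_n\asymp n^{k/2}\,\mathbb E\,e^{-nD(\hat p_n\|\mathcal P)}.$$
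Given $\hat p_N$, the first $n$ letters are a sample without replacement. If $D(\hat p_N\|\mathcal P)$ is finite and attained at $p$, then
$$\mathbb E[D(\hat p_n\|p)\mid\hat p_N]=D(\hat p_N\|p)+\mathbb E[D(\hat p_n\|\hat p_N)\mid\hat p_N]\le D(\hat p_N\|\mathcal P)+k/n.$$
The last step uses $D\le\chi^2$ and the hypergeometric variance. Jensen's inequality gives
$$\mathbb E\,e^{-nD(\hat p_n\|\mathcal P)}\ge e^{-k}\,\mathbb E\,e^{-ND(\hat p_N\|\mathcal P)},$$
which proves part 1.

For part 2, each of the $j$ points $p$ gives probability at least $3/4$ to $\{|\hat p_x-p|\le2/\sqrt n\}$, by Chebyshev's inequality. These events are disjoint. ∎

## Appendix C. Models of Full Dimension

Sections C.1 and C.3 prove part 1 of Theorem 4. Section C.4 proves part 2.

### C.1 Positive volume gives price zero

Let $\theta$ be a Lebesgue density point of $\mathcal P$ in the interior of $\Delta$. Then $\mathrm{dist}(q,\mathcal P)=o(|q-\theta|)$ as $q\to\theta$. Hence $S(X^n)/\mathrm{ML}(X^n)\to1$ in $\theta$-probability, and Fatou's lemma gives
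$$C_n\ge\int_{\mathcal P}\mathbb E_\theta\frac{S(X^n)}{M_{1/2}(X^n)}\,dJ(\theta)\ge(1-o(1))\,\gamma_nJ(\mathcal P).\tag{9}$$

Given $\varepsilon\in(0,1)$, choose $\delta>0$ so that the $2\delta$-neighborhood $U$ of $\mathcal P$ has $J(U)\le(1+\varepsilon)J(\mathcal P)$. Set
$$Q=(1-\varepsilon)Q_{J(\cdot\mid U)}+\varepsilon M_{1/4}.$$
The second component is the boundary correction of Xie and Barron (2000). There are three cases.

- If some count is below $\sqrt n$, then $M_{1/4}(x)\ge c\,\mathrm{ML}(x)\,n^{-k/2+1/8}$ by (2). So $S(x)/Q(x)=o(\gamma_n)$.
- If $\mathrm{dist}(\hat p_x,\mathcal P)>\delta$, then $S(x)/Q(x)=o(\gamma_n)$ by (1) and (2).
- Otherwise, (1) shows that $U^c$ contributes a vanishing fraction of $M_{1/2}(x)$. So $Q(x)\ge(1-\varepsilon-o(1))\,\mathrm{ML}(x)/(\gamma_nJ(U))$.

With (9), this gives $\mathrm{ex}(Q)\le\log\frac{1+\varepsilon}{1-\varepsilon}$. ∎

### C.2 The mixture near a hole

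Assume from now on that the price is zero, and put $\ell_n=n^{k/2}/C_n$. By Lemma 1, $\ell_s\ge c\,\ell_n$ for $s\ge n$. We also have
$$\liminf_n\ell_n<\infty\quad\Longrightarrow\quad W\le AJ\ \text{ for some }A.\tag{10}$$
Indeed, (2) then gives $\bar p_n\le AM_{1/2}$ along a subsequence, so $Q_W\le AM_{1/2}$. The two priors are the laws of the limiting empirical distribution under these mixtures.

For the rest of this appendix, identify the interior of $\Delta$ with $\mathbb R^k$ through $p\mapsto(\log(p_a/p_m))_{a<m}$. Distances, balls and volumes refer to these coordinates. The map back to $\Delta$ is 1-Lipschitz, and bi-Lipschitz on compact sets.

For interior $\theta$, a horizon $s$, $\rho=s^{-1/2}$ and $y\in\mathbb R^k$, put
$$\varphi(p)=\exp\big(\langle y,\xi\rangle-sD(\theta\|p)\big),\qquad\xi=(p-\theta)/\rho.$$
Thus $e^{u_s(1,y)}=C_s\int\varphi\,dW$.

Let $Z$ be a closed ball, and choose $c_0\in(0,1]$ with $D(\theta\|p)\ge2c_0|p-\theta|^2$ for $\theta,p\in Z$. If $\theta$ stays in a compact subset of the interior of $Z$ and $y$ stays bounded, then
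$$\varphi\le e^{-cs}\quad\text{outside }Z,\text{ for all large }s.\tag{11}$$
To see this, write $\log\varphi=sD(q\|\theta)-sD(q\|p)$ with $q=z/s$, where $z$ is as in Section A.2. The first term is bounded by (5). The second is at least a constant times $s$, by Pinsker's inequality.

**Lemma 10.** *Let $\mu$ be a measure on $\Gamma\subset Z$ that gives mass at most $\lambda\delta^k$ to every ball of radius $\delta$. Let $\theta\in\Gamma$ be a nearest point of $\Gamma$ to $a$, with $r=|a-\theta|>0$ and $\omega=(a-\theta)/r$. If $T\ge1$, $T\delta\le\rho\le c_0r/T$ and $|y-T\omega|\le1$, then*
$$\int\varphi\,d\mu\le A_0\lambda\rho^k/T,$$
*where $A_0$ depends only on $Z$.*

*Proof.* For $p\in\Gamma$, the inequality $|p-a|\ge r$ gives $\langle\omega,\xi\rangle\le\rho|\xi|^2/(2r)$. Hence $T\langle\omega,\xi\rangle\le-T|\langle\omega,\xi\rangle|+c_0|\xi|^2$, and
$$\log\varphi\le-T|\langle\omega,\xi\rangle|+|\xi|-c_0|\xi|^2.$$
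Tile $\xi$-space by boxes of side $1/T$ along $\omega$ and side $1$ in the orthogonal directions. Since $\delta/\rho\le1/T$, each box has mass at most $A\lambda\rho^k/T$. On the part of $\Gamma$ in the box with index $(i,j)\in\mathbb Z\times\mathbb Z^{k-1}$, we have $\varphi\le Ae^{-|i|-c|j|^2}$. Summing over the boxes proves the claim. ∎

### C.3 Positive volume excludes attainment

Suppose that $\mathcal P$ has positive volume and $\mathrm{ex}(Q)=0$. Then $Q=Q_W$, and $W\le AJ$ by (9) and (10). Watanabe and Roos (2015) proved that $\Delta$ is not horizon-free, so $\mathcal P\ne\Delta$.

Choose an interior point $a\notin\mathcal P$ and a nearest point $\theta\in\mathcal P$ in the above coordinates. Let $Z$ be the unit ball around $\theta$. The restriction of $W$ to $\Gamma=\mathcal P\cap Z$ has bounded density. Lemma 10 therefore applies with a fixed $\lambda$ and arbitrarily small $\delta$.

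Fix $T\ge1$. For large $s$, some word $x$ of length $s$ has normalized counts within distance $1$ of $T\omega$. By Lemma 10 and (11),
$$\frac{Q(x)}{S(x)}\le\frac{Q(x)}{\theta(x)}=\int\varphi\,dW\le\frac{A_0\lambda}{T}s^{-k/2}+e^{-cs}.$$
Since $C_s\le As^{k/2}$ and $T$ is arbitrary, $\mathrm{ex}(Q)=\infty$. This is a contradiction. ∎

### C.4 Price zero and full dimension give positive volume

Suppose $d=k$. By (10), it suffices to rule out $\ell_n\to\infty$, so assume that this holds. By Theorem 3, $\ell_{\lfloor tn\rfloor}/\ell_n\to1$ for each $t>0$. By Proposition 9, $W$ is carried by the interior of $\Delta$.

Fix a closed ball $Z_0$ with $W(Z_0)>1/2$. Let $Z_1$ and $Z$ be the concentric balls with radii larger by $1/2$ and $1$. We will choose a large $\beta$, a large $T$ and a small $\varepsilon\le1/8$, in that order, and then let $n$ grow. Numbered constants depend only on $Z$.

Let $N>n$ be the least integer with $\ell_N\ge\beta\ell_n$. For large $n$, we have $\ell_N\le2\beta\ell_n$.

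**Step 1. A set of good parameters.** For large $n$, there is a compact $\Gamma\subset\mathcal P\cap Z$ with $W(Z\setminus\Gamma)\le\varepsilon$ such that every $\theta\in\Gamma$ satisfies:

- **(a)** for all $s\ge n$ and all unit vectors $\omega$, some $y$ with $|y-T\omega|\le1$ has $u_s(1,y)\ge-1$;
- **(b)** the ball of radius $2/\sqrt N$ around $\theta$ has mass at most $A_1/C_N$.

Property (b) follows from (8). For (a), Lemma 8 and relations (5) and (6) show that, for almost every $\theta$, the normalized counts $Y_s$ satisfy $u_s(1,Y_s)\ge-1$ with probability tending to one. By the central limit theorem, $\mathbb P_\theta(|Y_s-T\omega|\le1)$ is eventually bounded below, uniformly in $\omega$. So (a) holds for all $n\ge n(\theta)$. Inner regularity of $W$ provides the compact set.

Put $L=2T^2/c_0$ and
$$O=\{a\in Z_1:\ L/\sqrt N\le\mathrm{dist}(a,\Gamma)\le1/\sqrt n\}.$$

**Step 2. A lower bound on the volume of $O$.** By (8), a subset of $\Gamma\cap Z_0$ of mass at least $1/4$ also satisfies (b) with $n$ in place of $N$. A maximal $2/\sqrt n$-separated family in this subset has at least $C_n/(4A_1)$ points. The points of $Z_1$ within $1/\sqrt n$ of $\Gamma$ therefore have volume at least $c_1/\ell_n$.

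Now apply Lemma 1(2) at horizon $N'=\lfloor N/L^2\rfloor$. The points within $L/\sqrt N$ of $\Gamma$ have volume at most $A_2/\ell_{N'}$, which is at most $2A_2/(\beta\ell_n)$ for large $n$. Choosing $\beta\ge4A_2/c_1$ gives
$$\mathrm{vol}(O)\ge\frac{c_1}{2\ell_n}.\tag{12}$$

**Step 3. An upper bound and conclusion.** Let $a\in O$, let $\theta$ be a nearest point of $\Gamma$, and put $r=|a-\theta|$. Set $s=\lceil T^2/(c_0r)^2\rceil$. Then $s\ge n$ and
$$T/\sqrt N\le c_0r/(2T)\le\rho\le c_0r/T.$$
Choose $y$ by (a), with $\omega=(a-\theta)/r$. Then
$$\int\varphi\,dW\ge e^{-1}/C_s\ge3c_2\ell_n\rho^k.$$

By (b), Lemma 10 applies to $W|_\Gamma$ with $\delta=1/\sqrt N$ and $\lambda=2A_1\beta\ell_n$. For $T$ large enough, $\Gamma$ contributes at most $c_2\ell_n\rho^k$ to the integral. By (11), so does the complement of $Z$ when $n$ is large. The measure $E=W|_{Z\setminus\Gamma}$ must therefore satisfy
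$$\int\varphi\,dE\ge c_2\ell_n\rho^k.$$

On $Z$, since $|p-a|/r\le1+|\xi|$, we have
$$\varphi(p)\le e^{(T+1)|\xi|-2c_0|\xi|^2}\le A_Te^{-|p-a|/r}.$$
Let $E^*(a)=\sup_{R>0}R^{-k}E\{p:|p-a|\le R\}$. Summing over annuli gives $\int\varphi\,dE\le A_Tr^kE^*(a)$. Hence $E^*(a)\ge c_T\ell_n$ throughout $O$, where $A_T$ and $c_T$ depend only on $T$ and $Z$.

The weak-type Hardy–Littlewood inequality yields $\mathrm{vol}(O)\le A_T\varepsilon/\ell_n$. For small $\varepsilon$, this contradicts (12). ∎

## Appendix D. Analysis of the Horizon-free Models

*Proof of Theorem 6.* Call the facets of $K$ and the sheets *pieces*. For a word $x$ of length $n$, let $L(\theta)=\log p_\theta(x)$. Then $|\nabla L|\le2n$ and $\nabla^2L=-n\Sigma(\theta)$. The Fisher matrix $\Sigma$ is continuous, positive definite, at most the identity, and independent of $x$.

**Step 1. Lower bound on $C_n$.** Distinct pieces lie in distinct hyperplanes. The family of pieces is locally finite away from the faces of codimension two. Hence $\sigma$-almost every $\theta$ has a neighborhood in which $\Theta$ coincides with one hyperplane.

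Under such a $p_\theta$, the likelihood outside that neighborhood is exponentially negligible. Laplace's method inside it gives $S(X^n)/Q(X^n)\sim V(n/2\pi)^{d/2}$ in probability. Since $C_n=\mathbb E_Q[S(X^n)/Q(X^n)]$, Fatou's lemma gives
$$C_n\ge(1-o(1))\,V(n/2\pi)^{d/2}.$$

Since $R_n(Q)\ge\log C_n$, it remains to prove the following. For any sequence of words, with $\hat\theta$ maximizing $L$ on $\Theta$,
$$\liminf_n\Big(\frac n{2\pi}\Big)^{d/2}\int e^{L(\theta)-L(\hat\theta)}\,d\sigma(\theta)\ge1.\tag{13}$$

We may pass to subsequences freely. Assume that $\hat\theta\to\theta_\infty$, and that each $\sqrt n\min(\hat\theta_i,1-\hat\theta_i)$ is either bounded or tends to infinity. Let $I$ be the set of bounded indices and $q=|I|$. Let $G$ be the face that fixes these coordinates at their limits, and let $\theta'$ be the projection of $\hat\theta$ on $G$. Then $|\theta'-\hat\theta|=O(n^{-1/2})$.

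**Step 2. Two sufficient conditions.** Each of the following implies (13).

**(i)** Some piece contains $\hat\theta$, is orthogonal to $\nabla L(\hat\theta)$, and has its relative boundary at distance $\gg n^{-1/2}$ from $\hat\theta$.

In this case, Laplace's method on that piece alone gives the lower bound $1$.

**(ii)** We have $q\ge2$, and $L\ge L(\hat\theta)-O(1)$ at the points of $G$ within $n^{-1/2}$ of $\theta'$.

Since $|\nabla L|\le2n$, the same bound holds within distance $1/n$ of these points. The sheets of $G$ give this region $\sigma$-measure at least
$$c\,n^{-(d+1-q)/2}\sum_{j\ge n^{2(q-1)/3}}j^{-3/2}\ \ge\ c\,n^{-d/2+(q-1)/6}.$$
The left side of (13) is then infinite.

**Step 3. The maximizer lies on $\partial K$.** Here $\hat\theta$ is in the relative interior of a proper face $F\subset\Theta$. So $\nabla L(\hat\theta)$ is orthogonal to $F$, and $G\subset F$. If $q=1$, condition (i) holds. If $q\ge2$, the Hessian bound gives condition (ii).

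**Step 4. The maximizer lies in the interior of $K$.** Now $\hat\theta$ is in the relative interior of a sheet, and $g=\nabla L(\hat\theta)$ is orthogonal to that sheet. If $q=0$, condition (i) holds. Suppose $q\ge1$.

We first show that $|g|=O(\sqrt n)$, and may assume $g\ne0$. The open convex set $\{L>L(\hat\theta)\}$ has $\hat\theta$ on its boundary and avoids $\partial K$. It therefore lies in $K$. By the Hessian bound, it contains the open ball with center $\hat\theta+g/n$ and radius $|g|/n$.

Every coordinate of the unit normal to a sheet has absolute value at most $1/\sqrt2$. For $i\in I$, the inclusion of this ball in $K$ thus gives
$$(1-1/\sqrt2)\,|g|/n\le\min(\hat\theta_i,1-\hat\theta_i)=O(n^{-1/2}).$$
This proves the bound on $g$. If $q\ge2$, condition (ii) follows.

If $q=1$, use the coordinates $h=\sqrt n\,\Sigma(\theta_\infty)^{1/2}(\theta-\hat\theta)$. Along a subsequence:

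- $L-L(\hat\theta)$ converges locally uniformly to $\langle y,h\rangle-|h|^2/2$ for some $y$;
- the facet $G$ converges to a hyperplane $F$;
- the sheet converges to a closed half of a hyperplane $H$ with $y\perp H$, and this half contains $0$ and is bounded by $F\cap H$.

On both pieces, $n^{d/2}\sigma$ converges locally to Euclidean volume. Let $\tau=\mathrm{dist}(0,F\cap H)$, and let $\Phi$ be the standard normal distribution function. The sheet contributes at least $\Phi(\tau)$ to (13). The facet contributes at least
$$\exp\Big(\tfrac12|y|^2-\tfrac12\mathrm{dist}(y,F)^2\Big)\ge e^{-\tau^2/2},$$
because $\mathrm{dist}(y,F)^2\le\mathrm{dist}(y,F\cap H)^2=|y|^2+\tau^2$. Since $\Phi(\tau)+e^{-\tau^2/2}\ge1$, inequality (13) holds in this last case as well. ∎
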